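# Already Paid For: Bounded Variance Implies Self-concordance in Natural Exponential Families

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for generalized linear models usually involve two separate constants: a variance bound $L$ and a self-concordance constant $K$. We show that the first controls the second. If every member of a natural exponential family has variance at most $L$, then the family is self-concordant with $K=2\sqrt L$, and this value is optimal. In fact, its mean function is a mixture of shifted logistic functions of one fixed scale, which gives self-concordance of every order with optimal constants. When the variance is bounded only on an interval, two-point distributions remain the exact worst case for $K$. The phenomenon is one-dimensional: with two or more parameters a logarithmic correction is necessary, and we determine its leading constant. As an application, we bound the regret in generalized linear bandits in terms of variances alone.

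## 1 Introduction

A natural exponential family (NEF) with mean function $\mu$ is self-concordant with constant $K$ if $|\ddot\mu|\le K\dot\mu$, where $\dot\mu$ is the variance. Liu, Ayoub, Sentenac, Tan and Szepesvári [LAS+24] studied the *stretch function* $\Gamma_Q=|\ddot\mu|/\dot\mu$ through the tails of the base distribution $Q$. They found that even a subgaussian base can have an unbounded stretch function, and that the constants in their bounds are not determined by the tails. For their bandit application they also assume a variance bound $\dot\mu\le L$. We ask whether this second assumption already controls the stretch function. Our answer has three parts.

1. A variance bound on the whole line gives $\Gamma_Q^2\le4(L-\dot\mu)$. Under a variance bound on an interval, two-point distributions are exactly the worst case (Theorem 4).
2. A variance bound on the whole line makes $\mu$ a mixture of shifted logistic functions (Theorem 7). Hence the logistic model is the worst case for derivatives of every order.
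3. For multi-parameter families, a covariance bound gives no constant stretch factor. In a direction of small variance $v$, the worst case is $(1+o(1))\sqrt{2L\log(L/v)}$ (Theorems 10 and 11).

This form of self-concordance was introduced by Bach [Bac10] to analyze logistic regression. The best general constant we know of is $K\le D$ for distributions on an interval of length $D$ [SDBS24]. Since one can then take $L=D^2/4$, our bound contains that one, and it needs no bound on the support.

Early work on generalized linear bandits (GLBs) assumed a Lipschitz mean function and bounded or subgaussian noise [FCGS10; LLZ17]. Self-concordance was brought in to obtain regret that scales with the variance of the best arm [FACF20; AFC21]. Recent analyses carry $K$ as a parameter in addition to $L$ [LYJ24; KLY26; PAJ26]. Our results eliminate it, at the price of bounding the variance on a slightly larger interval.

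Our proofs borrow from several sources. Theorem 4 rests on Pearson's inequality between skewness and kurtosis [Pea16]. For Theorem 7 we use a bound of Mandelstam–Tamm type on the first zero of a characteristic function [MT45]. We then adapt a reflection argument from the work of Michelen and Sahasrabudhe [MS19] and Eremenko and Fryntov [EF21] on central limit theorems. These papers and [HST22] bound cumulants by the variance, up to non-optimal constants, when a zero-free region is assumed. To our knowledge, it has not been observed that a variance bound implies self-concordance or a logistic representation.

Section 2 collects background. Section 3 states the results on NEFs, and Section 4 applies them to GLBs. Full proofs are in the appendix.

## 2 Preliminaries

### 2.1 Notation

Dots denote derivatives of functions of one variable, and $f^{(n)}$ is the $n$th derivative. We write $a\wedge b$ and $a\vee b$ for the minimum and maximum, $\|\cdot\|$ for the Euclidean norm, and $\preceq$ for the semidefinite order. The logistic function is $\sigma(x)=1/(1+e^{-x})$. The relative entropy between Bernoulli distributions with means $p$ and $q$ is $\mathrm{kl}(p,q)$. We use the convention $1/\infty=0$.

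### 2.2 Single-parameter NEFs

Let $Q$ be a probability distribution on $\mathbb R$ that is not a point mass. Put
$$M(u)=\int e^{uy}Q(dy),\qquad \psi=\log M,\qquad \mathcal U_Q=\{u:M(u)<\infty\},$$
and assume that the interior $\mathcal U_Q^\circ$ is nonempty. The NEF with base $Q$ consists of the tilts $Q_u(dy)=e^{uy-\psi(u)}Q(dy)$. It is *regular* if $\mathcal U_Q$ is open. In that case $\mu=\dot\psi$ maps $\mathcal U_Q$ onto the interior of the convex hull of the support [Bro86, Theorem 3.6].

On $\mathcal U_Q^\circ$, the derivative $\psi^{(n)}(u)$ is the $n$th cumulant of $Q_u$. In particular, $\mu(u)$ is its mean and $\dot\mu(u)>0$ is its variance. The *variance function* $V$ is defined on $\mu(\mathcal U_Q^\circ)$ by $V(\mu(u))=\dot\mu(u)$. With
$$\gamma(u)=\frac{\ddot\mu(u)}{\dot\mu(u)}=\frac{d}{du}\log\dot\mu(u)=\dot V(\mu(u)),$$
the stretch function is $\Gamma_Q=|\gamma|$. We add subscripts when the base is not $Q$.

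**Example 1 (Two-point distributions).** Let $B$ have support $\{y_1,y_2\}$, with $D=y_2-y_1>0$. Then $V_B(y)=(y-y_1)(y_2-y)$. Hence $\sup\dot\mu_B=D^2/4$ and
$$\gamma_B(t)^2+4\dot\mu_B(t)=D^2\qquad\text{for all }t\in\mathbb R. \tag{1}$$

We will use Pearson's inequality in the following form.

**Proposition 2.** *The function $y\mapsto V(y)+y^2$ is convex.*

*Proof.* The function
$$M(u)^2\dot\mu(u)=\tfrac12\iint(y-y')^2e^{u(y+y')}Q(dy)Q(dy')$$
is the Laplace transform of a positive measure, so it is log-convex. Its logarithmic derivative $2\mu+\dot V(\mu)$ is therefore nondecreasing in $u$, and hence in $\mu$. $\square$

## 3 Self-concordance from a variance bound

The following class is our main object.

**Definition 1.** The base $Q$ is *$L$-smooth* if $\mathcal U_Q=\mathbb R$ and $\dot\mu\le L$ on $\mathbb R$.

The centered version of $Q_u$ has cumulant generating function $t\mapsto\psi(u+t)-\psi(u)-t\mu(u)$. Thus $Q$ is $L$-smooth exactly when *every* $Q_u$ is $\sqrt L$-subgaussian. By [LAS+24], subgaussianity of $Q$ alone gives only $\Gamma_Q(u)=O(|u|)$, and that rate is attained.

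**Example 3 (Smooth bases).** A distribution on an interval of length $D$ is $D^2/4$-smooth. A density $e^{-f}$ with $f(y)-y^2/(2L)$ convex is $L$-smooth by the Brascamp–Lieb inequality. This covers every Gaussian of variance $L$ conditioned on an interval. Under convolution, smoothness constants add. Reweighting $Q$ by any measurable function with values in $[a,b]\subset(0,\infty)$ multiplies $L$ by at most $b/a$, because each new tilt is dominated by $(b/a)Q_u$.

### 3.1 Two-point distributions are the worst case

Our first result needs a variance bound only near the parameter of interest.

**Theorem 4.** *Let $r\in(0,\infty]$. Suppose that $(u-r,u+r)\subseteq\mathcal U_Q$ and that $\dot\mu\le L$ on this interval. Let $B$ be the two-point distribution with the same first three moments as $Q_u$. Then $\dot\mu_B\le L$ on $(-r,r)$. Consequently,*
$$\Gamma_Q(u)^2\le4\bigl(L-\dot\mu(u)\bigr)+\frac1{r^2}\log^2\frac{L}{\dot\mu(u)}. \tag{2}$$
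*In particular, if $Q$ is $L$-smooth, then $\Gamma_Q\le2\sqrt{L-\dot\mu}\le2\sqrt L$ on $\mathbb R$.*

The first assertion is an exact reduction. For any given $r$, $L$ and $\dot\mu(u)$, every value of the stretch factor that some NEF attains is also attained by a two-point family. Neither term of (2) can be improved by a constant factor.

**Example 5 (Sharpness).** For a two-point base with $r=\infty$ and $L=D^2/4$, identity (1) gives equality in (2) at every $u$. For the second term, let $Q$ be the law of $aN$, where $a>0$ and $N$ is Poisson with mean $\varepsilon/a^2$. Then $\dot\mu(u)=\varepsilon e^{au}$. At $u=0$, with $L=\varepsilon e^{ar}$, inequality (2) reads $a^2\le4\varepsilon(e^{ar}-1)+a^2$. This becomes tight as $\varepsilon\to0$.

The same comparison handles variances that grow without bound.

**Corollary 6.** *Suppose that the NEF is regular and that $\dot\mu\le L+c\mu^2$ on $\mathcal U_Q$, with $L,c\ge0$. Then, on $\mathcal U_Q$,*
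$$(\gamma-2c\mu)^2\le4(1+c)\bigl(L+c\mu^2-\dot\mu\bigr).$$

So a regular NEF has $\Gamma_Q=O(1+|\mu|)$ if and only if $\dot\mu=O(1+\mu^2)$. The converse direction follows by integrating $\dot V$. For the exponential distribution with rate $\lambda$, the choice $L=0$, $c=1$ returns the exact stretch function $2/(\lambda-u)$.

### 3.2 Smooth families are logistic mixtures

For smooth bases, the bound $2\sqrt L$ has a structural explanation.

**Theorem 7.** *Let $Q$ be $L$-smooth and put $K=2\sqrt L$. There is a nonnegative Borel measure $\nu$ on $\mathbb R$ such that, for all $u\in\mathbb R$,*
$$\dot\mu(u)=K^2\int\dot\sigma(Ku+s)\,\nu(ds),\qquad \mu(u)=\mu(0)+K\int\bigl[\sigma(Ku+s)-\sigma(s)\bigr]\nu(ds). \tag{3}$$

If $\nu$ is a finite sum of unit point masses, (3) describes a sum of independent coins that each pay $K$. In general $\nu$ may be continuous or infinite, and $Q$ need not be a convolution. Its cumulant generating function nevertheless has the same form.

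**Example 8.** For a Gaussian of variance $L$, we can take $\nu$ to be one quarter of Lebesgue measure. If the support of $Q$ has convex hull $[0,1]$, take $K=1$. Integrating (3) shows that $\nu$ is a probability measure and
$$\mu(u)=\int\sigma(u+s)\,\nu(ds).$$
Every such model therefore has the mean function of a logistic regression with a random intercept.

By (3), linear inequalities between values of $\dot\mu$ and its derivatives need only be checked for the shifted logistic models. Here are three consequences. Let
$$b_n=\sup_{x}\frac{|\sigma^{(n-1)}(x)|}{\dot\sigma(x)}.$$
This is finite because the ratio $\sigma^{(n-1)}/\dot\sigma$ is a polynomial in $\sigma$. From $\ddot\sigma=\dot\sigma(1-2\sigma)$ and $\sigma^{(3)}=\dot\sigma(1-6\dot\sigma)$ we get $b_3=b_4=1$.

**Corollary 9.** *Let $Q$ be $L$-smooth and $K=2\sqrt L$. For all $u,u',t\in\mathbb R$:*

1. *$|\psi^{(n)}(u)|\le b_nK^{n-2}\dot\mu(u)$ for every $n\ge3$, and each of these constants is optimal.*
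2. *$\mathrm{KL}(Q_u\,\|\,Q_{u'})=\int\mathrm{kl}\bigl(\sigma(Ku+s),\sigma(Ku'+s)\bigr)\,\nu(ds)$.*
3. *$\psi_{Q_u}(t)\le t\mu(u)+\dot\mu(u)\,\bigl(e^{K|t|}-1-K|t|\bigr)/K^2$.*

Part 3 is the estimate behind Bennett's inequality. Inside an NEF, uniformly $\sqrt L$-subgaussian noise thus obeys the same variance-dependent tail bound as noise of range $2\sqrt L$.

**Proof sketch for Theorem 7.** Rescale so that $K=1$. The details are in Appendix B.

*Step 1: A strip without zeros.* The ratio $M(x+it)/M(x)$ is the characteristic function of $Q_x$. A variance of at most $1/4$ keeps it away from zero for $|t|<\pi$, uniformly in $x$.

*Step 2: Positivity.* Reflecting in a horizontal line shows that $|M(x+it)|$ is nonincreasing in $t\in(0,\pi)$. Equivalently, $\mu=\dot M/M$ has nonnegative imaginary part there.

*Step 3: Representation.* The exponential maps this strip onto the upper half-plane. There Nevanlinna's formula applies, and its kernel pulls back to the logistic function. $\square$

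### 3.3 Several parameters

Now let $Q$ be a distribution on $\mathbb R^k$, and let $\psi(u)=\log\int e^{u^\top y}Q(dy)$. Call $Q$ *$L$-smooth* if $\psi$ is finite and $\nabla^2\psi\preceq LI$ everywhere. For a unit vector $h$, the directional variance
$$v_h(u)=h^\top\nabla^2\psi(u)h$$
is either identically zero or everywhere positive. We consider the positive case.

Restricting $\psi$ to a line, Theorem 4 gives $|h^\top\nabla\log v_h|\le2\sqrt L$. To compare Hessians at nearby points, however, one needs the whole gradient. The stretch factor is now $\|\nabla\log v_h\|$.

**Theorem 10.** *If $Q$ is $L$-smooth on $\mathbb R^k$, then for all $u$,*
$$\|\nabla\log v_h(u)\|\le\sqrt{2L\log\Bigl(3+\frac{4L}{v_h(u)}\Bigr)}. \tag{4}$$

Up to a constant factor, (4) can also be obtained by truncation, as in [LAS+24]. Theorem 4 removes the logarithm when $k=1$. For $k=2$, neither the logarithm nor its constant can be improved.

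**Theorem 11.** *For every $\varepsilon>0$ there are $L$, an $L$-smooth distribution on $\mathbb R^2$, a unit vector $h$, and points $u_j$ with $v_h(u_j)\to0$ such that*
$$\|\nabla\log v_h(u_j)\|\ge(1-\varepsilon)\sqrt{2L\log\Bigl(3+\frac{4L}{v_h(u_j)}\Bigr)}.$$

A mixture of cumulant generating functions of distributions with support diameter at most $D$ satisfies $\|\nabla\log v_h\|\le D$. So Theorem 7 has no analogue of this kind in two dimensions. After regularization, the logarithm costs little.

**Corollary 12.** *Let $Q$ be $L$-smooth on $\mathbb R^k$. For $\lambda>0$, put $H_\lambda=\nabla^2\psi+\lambda I$ and $K_\lambda=\sqrt{2L\log(3+4L/\lambda)}$. Then $H_\lambda(u')\preceq e^{K_\lambda\|u-u'\|}H_\lambda(u)$ for all $u,u'$.*

This is the Hessian stability used in global analyses of Newton's method [KSJ18]. The constant does not depend on the dimension or on the size of the support.

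## 4 Generalized Linear Bandits

We now use Theorem 4 to remove the self-concordance constant from a regret bound.

### 4.1 Bandit model

Let $\mathcal X$ be a compact subset of the unit ball of $\mathbb R^d$. Let $\Theta$ be a compact convex subset of the ball of radius $S>0$. The learner knows $Q$ but not the parameter $\theta_\star\in\Theta$. In round $t$ it chooses $X_t\in\mathcal X$ and observes $Y_t$, whose conditional law is $Q_{X_t^\top\theta_\star}$. With $u_\star=\max_{x\in\mathcal X}x^\top\theta_\star$, its regret is
$$\mathrm{Regret}(T)=\sum_{t=1}^T\bigl[\mu(u_\star)-\mu(X_t^\top\theta_\star)\bigr].$$
Put $\mathcal U=\{x^\top\theta:x\in\mathcal X,\ \theta\in\Theta\}$ and $\kappa=\sup_{u\in\mathcal U}1/\dot\mu(u)$.

**Assumption 1.** For known $r\in(0,\infty]$ and $L$, the open $r$-neighborhood of $\mathcal U$ lies in $\mathcal U_Q$, and $\dot\mu\le L$ on it.

Such $r$ and $L$ exist whenever $\mathcal U\subseteq\mathcal U_Q^\circ$, which is the well-posedness condition of [LAS+24]. By Theorem 4,
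$$\sup_{u\in\mathcal U}\Gamma_Q(u)\le K:=2\sqrt L+\frac{\log(L\kappa)}r. \tag{5}$$
Some margin is necessary for a bound like (5). Convolving a Gaussian with the law in Example 5 gives $\dot\mu(u)=1+e^{a(u-1)}$ for a suitable $\varepsilon$. Then $1\le\dot\mu\le2$ on $[-1,1]$, while $\Gamma_Q(1)=a/2$ is arbitrary.

### 4.2 An optimistic algorithm and its regret

We use likelihood-ratio confidence sets, following [LYJ24]. Define
$$\mathcal L_t(\theta)=\sum_{s<t}\bigl[\psi(X_s^\top\theta)-Y_sX_s^\top\theta\bigr],\qquad \tau=r\wedge\frac1{\sqrt{LT}},\qquad \beta=1+\log\frac1\delta+d\log\Bigl(1+\frac S\tau\Bigr).$$

**Algorithm 1.** For $t=1,\dots,T$:

1. Form $\mathcal C_t=\{\theta\in\Theta:\mathcal L_s(\theta)\le\min_\Theta\mathcal L_s+\beta\text{ for all }s\le t\}$.
2. Choose $(X_t,\theta_t)$ maximizing $x^\top\theta$ over $\mathcal X\times\mathcal C_t$, and play $X_t$. If $\mathcal C_t$ is empty, play any arm.

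**Theorem 13.** *Under Assumption 1, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\mathrm{Regret}(T)\le22\,\beta\sqrt{\dot\mu(u_\star)\,T}+64\Bigl(2\sqrt L+\frac{\log(L\kappa)}r\Bigr)L\kappa\beta^2+8LS\beta.$$

The leading term $\tilde O\bigl(d\sqrt{\dot\mu(u_\star)T}\bigr)$ is known for self-concordant models [LYJ24], and apart from (5) our analysis uses existing techniques. The new point is that the *entire* bound depends on $Q$ only through variances. It contains no stretch factor, no tail constants, and no lower bound on the mass of an interval, all of which enter [LAS+24]. Similarly, (5) can be substituted into any guarantee that requires an upper bound on $\sup_{\mathcal U}\Gamma_Q$.

## 5 Conclusions and Future Work

In a single-parameter NEF, a variance bound implies self-concordance with the constants of the logistic model. If the bound holds on the whole line, the mean function is a logistic mixture. With several parameters, the optimal statement loses the square root of a logarithm.

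Two questions remain. Theorem 4 identifies the worst case under a local variance bound only for the third cumulant, and we do not know the worst case for higher ones. Also, the example for Theorem 11 relies on an atom in the interior of the convex hull of the support. It would be interesting to know whether the logarithm is necessary for distributions on $\{0,1\}^k$, where no such atom exists.

## A Comparison with two-point distributions

Fix $u\in\mathcal U_Q^\circ$ and abbreviate $m=\mu(u)$, $v=\dot\mu(u)$ and $\gamma=\gamma(u)$. The polynomial
$$W(y)=v+\gamma(y-m)-(y-m)^2=(y-y_1)(y_2-y)$$
has roots $y_1<m<y_2$, at distance $D=\sqrt{\gamma^2+4v}$ from each other.

Let $B$ be the distribution on $\{y_1,y_2\}$ with mean $m$. By Example 1, $V_B=W$ on $(y_1,y_2)$. Since $W(m)=v$ and $\dot W(m)=\gamma$, the first three moments of $B$ and $Q_u$ agree.

By Proposition 2, $V(y)+y^2$ lies above its tangent at $m$. Rearranging gives
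$$V(y)\ge W(y)\qquad\text{for all }y\in\mu(\mathcal U_Q^\circ). \tag{6}$$

### A.1 Proof of Theorem 4

Let $0<t<r$. We claim that $\mu_B(t)\le\mu(u+t)$. If not, then (6) and the positivity of $W$ on $[m,\mu_B(t)]$ give
$$t=\int_m^{\mu(u+t)}\frac{dy}{V(y)}\le\int_m^{\mu(u+t)}\frac{dy}{W(y)}<\int_m^{\mu_B(t)}\frac{dy}{W(y)}=t,$$
a contradiction. Hence $\mu_B(t)=\mu(u')$ for some $u'\in[u,u+t]$, and
$$\dot\mu_B(t)=W(\mu(u'))\le V(\mu(u'))=\dot\mu(u')\le L.$$
The case $-r<t<0$ is symmetric, and $\dot\mu_B(0)=v\le L$. This proves the first assertion.

Inequality (2) states that $D^2-4L\le r^{-2}\log^2(L/v)$, so we may assume $D^2>4L$. By (1), $\gamma_B^2\ge D^2-4L>0$ on $(-r,r)$. Thus $\log\dot\mu_B$ is monotone there, with slope at least $\sqrt{D^2-4L}$ in absolute value. Integrating from $0$ in the direction of increase gives
$$r\sqrt{D^2-4L}\le\log(L/v).$$
For finite $r$ this is (2). For $r=\infty$ it is impossible, so $D^2\le4L$. $\square$

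### A.2 Proof of Corollary 6

Let $Y\sim Q_u$. Then $\mathbb E[W(Y)]=0$ and $\mathbb E[(Y-m)W(Y)]=\gamma v-\ddot\mu(u)=0$. Therefore
$$\mathbb E\bigl[(Y-y_1)^2(y_2-Y)\bigr]=\mathbb E\bigl[(Y-y_1)W(Y)\bigr]=0.$$
If $Y<y_2$ almost surely, this forces $Y=y_1$ almost surely, which is excluded. So $Q([y_2,\infty))>0$, and similarly $Q((-\infty,y_1])>0$. By regularity, $(y_1,y_2)\subseteq\mu(\mathcal U_Q)$.

On $(y_1,y_2)$, inequality (6) gives $W(y)\le L+cy^2$. Elsewhere the same bound holds because $W\le0$. Substituting $y=m+x$, we get
$$(1+c)x^2+(2cm-\gamma)x+(L+cm^2-v)\ge0\qquad\text{for all }x\in\mathbb R.$$
The discriminant is therefore nonpositive, which is the claim. $\square$

## B The logistic representation

### B.1 Proof of Theorem 7

Dividing the observation by $K$ replaces $\psi(u)$ by $\psi(u/K)$. We may thus assume $K=1$ and $L=1/4$. Since $\mathcal U_Q=\mathbb R$, the function $M$ is entire. It satisfies $M(\bar z)=\overline{M(z)}$ and $|M(x+it)|\le M(x)$.

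**Lemma 14.** *For all real $x$ and $t$, we have $|M(x+it)|\ge\dfrac{\pi^2-t^2}{4\pi}\,M(x)$.*

*Proof.* The even function $\cos y+y^2/\pi$ has derivative $2y/\pi-\sin y$. This is negative on $(0,\pi/2)$ and positive on $(\pi/2,\infty)$. Hence $\cos y\ge\pi/4-y^2/\pi$ for all $y$.

Let $Y\sim Q_x$ and $Z=Y-\mu(x)$, so that $\mathbb E Z^2\le1/4$. Then
$$\frac{|M(x+it)|}{M(x)}=|\mathbb Ee^{itZ}|\ge\mathbb E\cos(tZ)\ge\frac\pi4-\frac{t^2}{4\pi}.\qquad\square$$

Thus $\mu=\dot M/M$ extends holomorphically to $|\operatorname{Im}z|<\pi$. The next proof is a version of [EF21, Lemma 1]. That lemma covers half the width of the zero-free strip, whereas the optimal constant requires the whole width.

**Lemma 15.** *If $0<a<\pi$, then $\operatorname{Im}\mu(x+ia)\ge0$ for all real $x$.*

*Proof.* Consider $G(z)=M(z-2ia)/M(z)$ on the closed strip $0\le\operatorname{Im}z\le a$. By Lemma 14, $G$ is holomorphic there and bounded by $4\pi/(\pi^2-a^2)$. On the boundary,
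$$|G(x)|=\frac{|M(x-2ia)|}{M(x)}\le1,\qquad |G(x+ia)|=\frac{|M(x-ia)|}{|M(x+ia)|}=1.$$
The maximum principle for bounded holomorphic functions on a strip gives $|G|\le1$ throughout.

Fix $x$ and put $\ell(t)=\log|M(x+it)|$. This function is even and smooth on $(-\pi,\pi)$. Evaluating $|G|\le1$ at $x+i(a-\eta)$ gives $\ell(a+\eta)\le\ell(a-\eta)$ for small $\eta>0$. Hence
$$0\ge\dot\ell(a)=\operatorname{Re}\bigl(i\mu(x+ia)\bigr)=-\operatorname{Im}\mu(x+ia).\qquad\square$$

We use Nevanlinna's theorem in the following form [Don74, Chapter II]. Suppose that $f$ is holomorphic on $\mathbb C\setminus(-\infty,0]$, real on $(0,\infty)$, and has $\operatorname{Im}f\ge0$ in the upper half-plane. Then
$$f(\zeta)=a_0+a_1\zeta+\int_{[0,\infty)}\Bigl(\frac{\lambda}{1+\lambda^2}-\frac1{\lambda+\zeta}\Bigr)\omega(d\lambda),$$
where $a_0\in\mathbb R$, $a_1\ge0$, and $\omega$ is a nonnegative measure with $\int(1+\lambda^2)^{-1}\omega(d\lambda)<\infty$.

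By Lemmas 14 and 15, this applies to $f(\zeta)=\mu(\log\zeta)$, with the principal logarithm. Differentiating $\mu(u)=f(e^u)$ gives
$$\dot\mu(u)=a_1e^u+\omega(\{0\})e^{-u}+\int_{(0,\infty)}\frac{e^u}{(\lambda+e^u)^2}\,\omega(d\lambda).$$
All three terms are nonnegative and $\dot\mu$ is bounded, so $a_1=\omega(\{0\})=0$.

The remaining integrand equals $\lambda^{-1}\dot\sigma(u-\log\lambda)$. Let $\nu$ be the image of $\lambda^{-1}\omega(d\lambda)$ under $\lambda\mapsto-\log\lambda$. This gives the first identity in (3). The second follows by integrating and applying Tonelli's theorem. $\square$

### B.2 Proof of Corollary 9

We have $|\sigma^{(n-1)}(x+t)|\le b_ne^{|t|}\dot\sigma(x)$, and $\dot\sigma$ is $\nu$-integrable by (3). We may therefore differentiate under the integral:
$$\psi^{(n)}(u)=K^n\int\sigma^{(n-1)}(Ku+s)\,\nu(ds).$$
The bound in part 1 follows from the definition of $b_n$. It is optimal because the uniform distribution on $\{0,K\}$ is $L$-smooth and has $\mu(u)=K\sigma(Ku)$.

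For part 2, insert (3) into
$$\mathrm{KL}(Q_u\,\|\,Q_{u'})=\int_u^{u'}(u'-x)\dot\mu(x)\,dx$$
and exchange the integrals. For fixed $s$, the inner integral is the same expression for the two-point family with mean function $K\sigma(Kx+s)$.

For part 3, the case $n=3$ gives $\dot\mu(u+x)\le e^{K|x|}\dot\mu(u)$. Insert this into $\psi_{Q_u}(t)-t\mu(u)=\int_0^t(t-x)\dot\mu(u+x)\,dx$. $\square$

## C Multi-parameter families

### C.1 Proof of Theorem 10

Let $Y\sim Q_u$, and put $\bar Y=Y-\mathbb EY$, $Z=h^\top\bar Y$ and $v=\mathbb EZ^2=v_h(u)$. Third derivatives of $\psi$ are third central moments, so
$$\nabla\log v_h(u)=\mathbb E[Z^2\bar Y]/v=\tilde{\mathbb E}\,\bar Y,$$
where $\tilde{\mathbb E}$ is expectation under the probability measure with density $Z^2/v$.

The cumulant generating function of $Z$ has second derivative $v_h(u+th)\le L$ at $t$. So the law of $Z$ is $L$-smooth, and Corollary 9 with $n=4$ gives $\mathbb EZ^4\le3v^2+4Lv$. By Jensen's inequality,
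$$\tilde{\mathbb E}\log(Z^2/v)\le\log\bigl(\mathbb EZ^4/v^2\bigr)\le\log(3+4L/v).$$
For any $g\in\mathbb R^k$, Jensen's inequality and smoothness also give
$$g^\top\tilde{\mathbb E}\,\bar Y-\tilde{\mathbb E}\log(Z^2/v)\le\log\tilde{\mathbb E}\bigl[e^{g^\top\bar Y}v/Z^2\bigr]\le\log\mathbb Ee^{g^\top\bar Y}\le L\|g\|^2/2.$$
Taking $g=\tilde{\mathbb E}\,\bar Y/L$ and adding the two displays yields $\|\tilde{\mathbb E}\,\bar Y\|^2/(2L)\le\log(3+4L/v)$. $\square$

### C.2 Proof of Theorem 11

Fix $\alpha\in(0,1)$, and let $Q$ be the normalization of
$$\mathcal N(0,1)\otimes(\delta_0+\delta_1)+\alpha\,\delta_{(0,\alpha)}.$$
Its tilt at $u=(x,y)$ is
$$(1-p)\,\mathcal N(x,1)\otimes\mathrm{Bernoulli}(q)+p\,\delta_{(0,\alpha)},\qquad q=\sigma(y),\qquad \frac p{1-p}=\frac{\alpha e^{\alpha y-x^2/2}}{1+e^y}.$$

*Smoothness.* With $\Delta=(-x,\alpha-q)^\top$, the covariance of the tilt is
$$(1-p)\operatorname{diag}\bigl(1,q(1-q)\bigr)+p(1-p)\Delta\Delta^\top.$$
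Since $e^{\alpha y}\le1+e^y$, we have $p\le\alpha e^{-x^2/2}$. The largest eigenvalue is thus at most $1+\alpha(1+x^2)e^{-x^2/2}\le1+2\alpha$. So $Q$ is $L$-smooth with $L=1+2\alpha$.

*The stretch factor.* Take $h=(0,1)^\top$. Using $\partial_xp=-xp(1-p)$, we obtain
$$v_h=(1-p)q(1-q)+p(1-p)(\alpha-q)^2,$$
$$\partial_xv_h=-xp(1-p)\bigl[(1-2p)(\alpha-q)^2-q(1-q)\bigr].$$
Set $x=-j$ and $y=-(j^2/2+j)/(1-\alpha)$, and let $j\to\infty$. Then $q\sim e^y$ and $p\sim\alpha e^{y+j}$, so $p\to0$ and $q=o(p)$. It follows that
$$v_h\sim\alpha^2p,\qquad \partial_x\log v_h\sim j,\qquad \log(3+4L/v_h)\sim\frac{j^2}{2(1-\alpha)}.$$
The ratio of $\partial_x\log v_h$ to the right side of (4) tends to $\sqrt{(1-\alpha)/(1+2\alpha)}$. Choose $\alpha$ so that this exceeds $1-\varepsilon$, and discard finitely many $j$. $\square$

### C.3 Proof of Corollary 12

The function $\log(3+4L/v)$ decreases in $v$. The function $v^2\log(3+4L/v)$ increases, since its derivative is at least $v(2\log3-1)$. Using the first fact when $v_h\ge\lambda$ and the second otherwise, Theorem 10 gives
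$$\|\nabla v_h\|\le K_\lambda(v_h\vee\lambda)\le K_\lambda(v_h+\lambda).$$
This also holds when $v_h\equiv0$. So $\log(h^\top H_\lambda h)$ is $K_\lambda$-Lipschitz for every unit vector $h$, which is the claim. $\square$

## D Analysis of the bandit algorithm

### D.1 Two lemmas

**Lemma 16.** *With probability at least $1-\delta$, we have $\theta_\star\in\mathcal C_t$ for all $t\le T$.*

*Proof.* As in [LYJ24], we mix likelihood ratios over a uniform prior. Let $\Pi$ be uniform on the open $\tau$-neighborhood of $\Theta$. For $\theta'$ in this set and $x\in\mathcal X$, the number $x^\top\theta'$ lies in the open $r$-neighborhood of $\mathcal U$. Hence
$$\int e^{\mathcal L_t(\theta_\star)-\mathcal L_t(\theta')}\,\Pi(d\theta')$$
is a nonnegative martingale starting at $1$. By Ville's inequality, with probability at least $1-\delta$ it never exceeds $1/\delta$.

On this event, fix $\theta\in\Theta$ and $t\le T$. The ball of radius $\tau$ about $\theta$ has $\Pi$-mass at least $(1+S/\tau)^{-d}$. On it, $\nabla^2\mathcal L_t\preceq LT\,I$, so the average of $\mathcal L_t$ over the ball is at most $\mathcal L_t(\theta)+LT\tau^2/2\le\mathcal L_t(\theta)+1$. Restricting the integral to the ball and applying Jensen's inequality gives $\mathcal L_t(\theta_\star)\le\mathcal L_t(\theta)+\beta$. $\square$

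**Lemma 17.** *Let $b\ge4$. Suppose that, for all $t\le T$, the vectors $z_t,\xi_t\in\mathbb R^d$ satisfy $\|z_t\|^2\le L$, $\|\xi_t\|\le2S$ and $\sum_{s<t}(z_s^\top\xi_t)^2\le b$. Then*
$$\sum_{t\le T}\bigl[(z_t^\top\xi_t)^2\wedge2b\bigr]\le8b\beta.$$

*Proof.* Let $\lambda=b/(4S^2)$ and $A_t=\lambda I+\sum_{s<t}z_sz_s^\top$. Then $\xi_t^\top A_t\xi_t\le2b$, so $(z_t^\top\xi_t)^2\le2b\,z_t^\top A_t^{-1}z_t$ by Cauchy–Schwarz. The elliptical potential lemma [LS20, Lemma 19.4] gives
$$\sum_{t\le T}\bigl(1\wedge z_t^\top A_t^{-1}z_t\bigr)\le2d\log\Bigl(1+\frac{LT}{d\lambda}\Bigr)\le4d\log\bigl(1+S\sqrt{LT}\bigr)\le4\beta.\qquad\square$$

### D.2 Proof of Theorem 13

Work on the event of Lemma 16, with $K$ as in (5). Put
$$u_t=X_t^\top\theta_\star,\qquad w_t=\max_{\theta\in\mathcal C_t}|X_t^\top(\theta-\theta_\star)|\le2S,$$
and let $\theta_\star+\xi_t$ attain the maximum. Optimism gives $u_t\le u_\star\le X_t^\top\theta_t\le u_t+w_t$. Since $\Theta$ is convex, the interval between $u_s$ and $X_s^\top\theta$ lies in $\mathcal U$ for every $s$ and every $\theta\in\Theta$. In particular, $[u_t,u_\star]\subseteq\mathcal U$.

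For $\theta\in\mathcal C_t$ we compare with the midpoint, a device also used in [ZZZ26]. The terms involving $Y_s$ cancel, so
$$\beta\ge\frac{\mathcal L_t(\theta)+\mathcal L_t(\theta_\star)}2-\mathcal L_t\Bigl(\frac{\theta+\theta_\star}2\Bigr)\ge\frac18\sum_{s<t}c_s(\theta)\bigl(X_s^\top(\theta-\theta_\star)\bigr)^2, \tag{7}$$
where $c_s(\theta)$ is the minimum of $\dot\mu$ between $u_s$ and $X_s^\top\theta$. Call round $t$ *narrow* if $Kw_t\le1$.

*Narrow rounds.* The sets $\mathcal C_t$ decrease. So if $s<t$ is narrow and $\theta\in\mathcal C_t$, then (5) gives $c_s(\theta)\ge\dot\mu(u_s)/e$. By (7), Lemma 17 applies with $b=8e\beta$, taking $z_t=\sqrt{\dot\mu(u_t)}X_t$ in narrow rounds and $z_t=0$ otherwise. In narrow rounds $\dot\mu(u_t)w_t^2\le L/K^2\le1/4$, so the truncation is inactive and
$$\sum_{t\text{ narrow}}\dot\mu(u_t)w_t^2\le64e\beta^2.$$
For a narrow $t$ and $u\in[u_t,u_\star]$, inequality (5) gives
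$$\dot\mu(u)^2\le e^{K(u_\star-u_t)}\dot\mu(u_t)\dot\mu(u_\star)\le e\,\dot\mu(u_t)\dot\mu(u_\star).$$
The regret of that round is thus at most $w_t\sqrt{e\,\dot\mu(u_t)\dot\mu(u_\star)}$. By Cauchy–Schwarz, the narrow rounds contribute at most
$$8e\beta\sqrt{\dot\mu(u_\star)T}\le22\beta\sqrt{\dot\mu(u_\star)T}.$$

*Other rounds.* We always have $c_s(\theta)\ge1/\kappa$, and $1/\kappa\le L$. Lemma 17 with $z_t=X_t/\sqrt\kappa$ and $b=8\beta$ gives
$$\sum_{t\le T}\bigl(w_t^2\wedge16\kappa\beta\bigr)\le64\kappa\beta^2.$$
At most $4\beta$ rounds therefore have $w_t^2>16\kappa\beta$, and each costs at most $2LS$. Every remaining round that is not narrow costs at most $Lw_t\le KLw_t^2$. Together these rounds contribute at most $8LS\beta+64KL\kappa\beta^2$. Adding the narrow rounds completes the proof. $\square$
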